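# An All-or-Nothing Threshold for Smooth Principal Components in Heterogeneous ARMA Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth generalized principal components are contemporaneous averages of a large panel, used to nowcast the medium-to-long-run component of growth. We determine how many of them are needed. The analysis uses population moments and the ideal low-pass filter. The model has a well-conditioned idiosyncratic covariance matrix and independently drawn one-sided ARMA responses, whose autoregressive roots fill a compact subset of the unit disc. With $n$ series there is a threshold at $c\log n$ components, where $c$ is explicit. Below it the nowcast converges to zero, and above it to the best real-time linear estimate. The transition has width of exact order $\log\log n$. In particular, any fixed number of smooth components is asymptotically uninformative. We also prove a lower bound on the excess error of all contemporaneous linear filters, and show that it is attained, constant included. It has order $1/\log n$ when the spectrum of the target series is positive at the cut-off.

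## 1 Introduction

The medium-to-long-run component of economic growth is defined by a two-sided filter. It is most needed at the end of the sample, where that filter cannot be applied.

Baxter and King (1999) truncate the ideal filter, and Christiano and Fitzgerald (2003) replace the missing observations by forecasts. Altissimo et al. (2010) use the cross-section instead. Adapting the generalized principal components of Forni et al. (2005), they find the averages of a large panel that have the highest share of common low-frequency variance, and project the target on the first few of them.

Giovannelli, Lippi and Proietti (2023), henceforth GLP, derive this estimator as a reduced-rank linear predictor. They argue that a fixed number of smooth components recovers the low-pass component as the number of series $n$ diverges. Their argument rests on the leading generalized eigenvalues converging to one.

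This paper studies a model in which those eigenvalues do converge to one. The series respond to the common shocks with heterogeneous ARMA dynamics, as in Granger (1980) and Forni et al. (2015). The factor space is then infinite-dimensional, unlike that of GLP, and cross-sectional averages can approximate any one-sided filter of the shocks. As in GLP's propositions, second moments are treated as known. For the ideal low-pass filter we obtain three results.

First, in every one-sided factor model, the nowcast of an ARMA target converges to zero if the retained eigenvalues converge to one (Proposition 1).

Secondly, in the heterogeneous model the method works if enough components are kept. There is an explicit threshold $r_n^*$, proportional to $\log n$, at which the share of the attainable variance that the nowcast explains rises from zero to one. The transition has width of exact order $\log\log n$ (Proposition 4). This is our main result. Keeping the components that exceed a fixed level of smoothness always stops inside the transition, and we compute the resulting loss (Proposition 3).

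Thirdly, we find the exact asymptotic excess error of the best contemporaneous linear filter in that model. It is a lower bound for every ARMA panel of bounded order with roots in the same set and comparable noise. It is attained with $r_n^*+O((\log\log n)^2)$ smooth components (Proposition 5).

Several earlier contributions are close to ours. Barigozzi et al. (2026) compare finite-$n$ errors of factor estimators with known parameters and finitely many factors. Gersing et al. (2026) show that static averaging can miss part of the dynamic common component. Boivin and Ng (2006) show that adding noisy or correlated series can harm factor forecasts, whereas the loss found here occurs even with independent, homoskedastic noise. Ran-Milo et al. (2024) prove that real diagonal state space models need exponentially large dimension or coefficients to reproduce oscillating responses, which anticipates our logarithmic scale. To our knowledge, the threshold, its width and the exact error are new.

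The proofs use several established ideas. Blaschke products and harmonic measure are classical tools for $n$-widths and stable analytic continuation (Fisher and Micchelli, 1980; Trefethen, 2020). Our eigenvalue count follows the theory of time and band limiting (Slepian, 1978; Landau and Widom, 1980), including the use of low-rank approximation (Karnik et al., 2021). The limit in Proposition 3 involves a Toeplitz operator diagonalized by Rosenblum (1965).

Section 2 presents the model and the estimator. Section 3 deals with the number of components and Section 4 with the estimation error. Section 5 concludes. The proofs are in the Appendix.

## 2 The Dynamic Factor Model

Let $x_t=(x_{1t},\dots,x_{nt})'$ be a zero-mean stationary process with

$$x_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=b_i(L)'u_t,\qquad u_t\sim \mathrm{WN}(0,I_q). \tag{1}$$

The filters $b_i$ are one-sided and square summable, with real coefficients. The idiosyncratic component is orthogonal to $u_t$ at all leads and lags, and its covariance matrix $\Gamma^\xi$ is positive definite. The covariance matrix of $x_t$ is $\Gamma^x$.

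We identify a filter with its transfer function. Let $\mathcal L^2$ be the space of square integrable $\mathbb C^q$-valued functions on the unit circle, with $\langle f,g\rangle=\frac1{2\pi}\int g^*f\,d\theta$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. The one-sided filters form the Hardy space $\mathcal H^2$, and $P_+$ is the projection onto it. The ideal low-pass filter $W$ multiplies by the indicator of the pass band $|\theta|\le\theta_c$, where $0<\theta_c<\pi$. The rest of the circle is the stop band.

### 2.1 Specification

**Assumption 1.** There are $C_0<\infty$, an integer $d$ and a set $K$, none depending on $n$, such that:

**a)** the eigenvalues of $\Gamma^\xi$ lie in $[1/C_0,C_0]$;

**b)** $\|b_i\|\le C_0$ and $b_i(z)=p_i(z)/\prod_{l=1}^d(1-\alpha_{il}z)$, where $p_i$ is a vector polynomial of degree less than $d$ and $\alpha_{il}\in K$;

**c)** $K$ is a nonempty compact subset of the open unit disc, symmetric about the real axis, whose boundary is a finite union of smooth arcs of positive length.

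We call the $\alpha_{il}$ the autoregressive roots. Intervals, discs and sectors are admissible root sets. If $0\in K$, part b) allows any bounded moving average order.

The second assumption says that the roots fill $K$ and that all shocks are loaded.

**Assumption 2.** The $b_i$ are independent draws from one distribution. There are a measure $\nu$ on $K$ and constants $c_0,\kappa>0$ such that

$$\mathrm E|\langle g,b_1\rangle|^2\ge\int|g|^2d\nu\qquad\text{for all }g\in\mathcal H^2,$$

and every disc of radius $\delta\le1$ centred in $K$ has $\nu$-measure at least $c_0\delta^\kappa$.

Moments of the time series are conditional on the $b_i$, and "almost surely" refers to their draw.

The leading example is

$$\chi_{it}=\sum_{l=1}^q \frac{a_{il}}{1-\alpha_{il}L}\,u_{lt}.$$

Here the $a_{il}$ are i.i.d., bounded and nondegenerate. Independently, the $\alpha_{il}$ are i.i.d. on a compact interval $K\subset(-1,1)$, with a density bounded away from zero. Since $\langle g,b_i\rangle=\sum_l a_{il}g_l(\alpha_{il})$, Assumption 2 holds with $\nu$ equal to $\mathrm{Var}(a_{il})$ times the law of the roots.

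### 2.2 The target and the smooth components

Let $\beta\ne0$ be a vector of real rational functions without poles in the closed unit disc. The series $\beta(L)'u_t$ may be one of the $\chi_{it}$ or the common component of GDP growth. Its low-pass component, and the projection of that component on current and past shocks, are

$$\phi_t=(W\beta)(L)'u_t,\qquad \phi_t^\circ=(P_+W\beta)(L)'u_t .$$

No linear function of current and past data is closer to $\phi_t$ than $\phi^\circ_t$. A nonzero element of $\mathcal H^2$ cannot vanish on an arc, so $\phi_t^\circ\neq\phi_t$. Also $\phi_t^\circ\ne0$, because $\langle P_+W\beta,\beta\rangle=\|W\beta\|^2>0$.

Let $\Gamma^\phi$ be the covariance matrix of the low-pass components of $\chi_{1t},\dots,\chi_{nt}$. Consider the generalized eigenvalue problem

$$\Gamma^\phi z_j=\mu_j\Gamma^xz_j,\qquad z_j'\Gamma^xz_l=\delta_{jl},\qquad 1>\mu_1\ge\dots\ge\mu_n\ge0 .$$

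The smooth generalized principal components are $f_{jt}=z_j'x_t$. The eigenvalue $\mu_j$ measures the smoothness of $f_{jt}$: it is the share of its variance that is both common and low-frequency. The nowcast based on $r$ components is

$$\tilde\phi_t(r)=\sum_{j\le r}\mathrm{Cov}(\phi_t,f_{jt})\,f_{jt}. \tag{2}$$

For $\beta=b_i$ this is the $i$-th element of the estimator in GLP's Proposition 3. For $r=n$ it is the best linear function of $x_t$.

Since $\phi_t-\phi_t^\circ$ is orthogonal to $x_t$ and to $\phi_t^\circ$,

$$\mathrm E\{\phi_t-\tilde\phi_t(r)\}^2=\mathrm E(\phi_t-\phi_t^\circ)^2+\mathcal E_n(r),\qquad \mathcal E_n(r)=\mathrm{Var}\,\phi_t^\circ-\mathrm{Var}\,\tilde\phi_t(r).$$

The excess error $\mathcal E_n(r)$ also equals $\mathrm E\{\phi_t^\circ-\tilde\phi_t(r)\}^2$. We define the efficiency of the nowcast as

$$R_n(r)=\mathrm{Var}\,\tilde\phi_t(r)\big/\mathrm{Var}\,\phi_t^\circ\in[0,1].$$

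## 3 The number of smooth generalized principal components

### 3.1 The cost of smoothness

The first proposition needs neither Assumption 1 nor Assumption 2.

**Proposition 1.** *There are $C,c>0$, depending only on $\beta$ and $\theta_c$, such that in every model (1) and for all $1\le r\le n$,*

$$\mathrm{Var}\,\tilde\phi_t(r)\le C(1-\mu_r)^c .$$

*Proof.* See Appendix A.3.

**Remark 1.** The finite-dimensional model of GLP is a case of (1). The proof of their Proposition 4 asserts that $\mu_r\to1$ and infers that $\tilde\phi_t(r)\to\phi_t$. For the ideal filter this inference fails, since the premise gives $\tilde\phi_t(r)\to0$. Their limiting form of the estimator divides the $j$-th coefficient in (2) by $\mu_j$, so it converges to zero as well.

### 3.2 The generalized eigenvalues

Let $\omega$ be the harmonic measure of $K$. This is the continuous function on the closed unit disc that equals one on $K$, vanishes on the unit circle and is harmonic elsewhere. Define

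$$\gamma(\theta)=\lim_{v\downarrow0}\frac{\omega((1-v)e^{\imath\theta})}{v},\qquad r_n^*=\frac{q\log n}{4\pi}\int_{-\theta_c}^{\theta_c}\gamma(\theta)\,d\theta . \tag{3}$$

The function $\gamma$ is positive, continuous and even. For example, if $K$ is the disc of radius $\bar\alpha$ about the origin, then $\omega(z)=\log|z|/\log\bar\alpha$ outside $K$, and

$$r_n^*=\frac{q\,\theta_c\log n}{2\pi\log(1/\bar\alpha)} .$$

Let $N_n(\eta)$ be the number of eigenvalues $\mu_j$ greater than $\eta$.

**Proposition 2.** *Under Assumptions 1 and 2 there is a constant $C$ such that, almost surely, for all large $n$, all $0<\epsilon\le1/2$ and all $\eta\in[\epsilon,1-\epsilon]$,*

$$|N_n(\eta)-r_n^*|\le C\log\frac1\epsilon\,\log\frac{\log n}{\epsilon}.$$

*Proof.* See Appendix A.4.

Thus about $r_n^*$ eigenvalues are close to one, and all but a few of the others are close to zero. Given $q$ and $\theta_c$, the number $r_n^*$ depends only on the root set. It is unaffected by the distribution of the roots, the moving average terms and the noise level.

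### 3.3 The threshold

A natural rule keeps the components whose smoothness exceeds a fixed level $\eta$. Its efficiency has a limit that does not depend on the panel. Let $\sigma_\beta$ be the spectral measure at $\beta$ of the Toeplitz operator $T=P_+W$ on $\mathcal H^2$. This is the measure on $[0,1]$ with moments $\langle T^j\beta,\beta\rangle$.

**Proposition 3.** *Under Assumptions 1 and 2, almost surely, for every $0<\eta<1$,*

$$R_n(N_n(\eta))\to R(\eta)=\frac{\int_\eta^1\mu^2\,d\sigma_\beta(\mu)}{\int_0^1\mu^2\,d\sigma_\beta(\mu)},\qquad 0<R(\eta)<1 .$$

*If $\beta$ is constant, $R(\eta)$ is the probability that a $\mathrm{Beta}(2+\theta_c/\pi,\,1-\theta_c/\pi)$ variable exceeds $\eta$.*

*Proof.* See Appendix A.5.

For a white noise series and GLP's cut-off $\theta_c=\pi/6$, this gives $R(0.5)\approx0.82$ and $R(0.9)\approx0.27$.

We can now state the main result.

**Proposition 4.** *Under Assumptions 1 and 2, the following hold almost surely, for any sequence $r=r_n$ with $1\le r\le n$.*

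*(i) If $(r-r_n^*)/\log\log n\to-\infty$, then $R_n(r)\to0$, that is, $\tilde\phi_t(r)\to0$ in mean square.*

*(ii) If $(r-r_n^*)/\log\log n\to+\infty$, then $R_n(r)\to1$, that is, $\tilde\phi_t(r)\to\phi_t^\circ$ in mean square.*

*(iii) The scale $\log\log n$ cannot be reduced. There are $c,\delta>0$ such that, for all large $n$, at least $c\log\log n$ integers $j$ satisfy $\delta\le R_n(j)\le1-\delta$.*

*Proof.* See Appendix A.6.

**Remark 2.** Part (i) covers every fixed $r$, and also $r=\lfloor0.99\,r_n^*\rfloor$. The useful information lies in the few components whose index is close to $r_n^*$. An interpretation is that a one-sided filter becomes very smooth only by acquiring a long delay. A larger panel makes longer delays available, and ranking by smoothness puts them first.

## 4 Estimation error in finite cross-sections

Let $k\ge0$ be the order of the zero of $\beta$ at $e^{\imath\theta_c}$. Thus $k=0$ when the spectrum of $\beta(L)'u_t$ is positive at the cut-off. Set

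$$m_n=\tfrac12\gamma(\theta_c)\log n,\qquad \mathcal E_n^*=\frac{|\beta^{(k)}(e^{\imath\theta_c})|^2}{2\pi^2(2k+1)\,m_n^{2k+1}} .$$

**Proposition 5.**

*(i) Under Assumption 1, every linear function of $x_t$ has excess error at least $\mathcal E_n(n)\ge(1-o(1))\,\mathcal E_n^*$.*

*(ii) Under Assumptions 1 and 2 there is a constant $C$ such that, almost surely, $\mathcal E_n(r)/\mathcal E_n^*\to1$ uniformly over $r_n^*+C(\log\log n)^2\le r\le n$.*

*Proof.* See Appendix A.7.

To first order, $\mathcal E_n^*$ is also the excess error of an observer who knows only the last $m_n$ shocks. In this sense a cross-section of $n$ series is worth $m_n$ lags.

**Remark 3.** If all roots are real, the maximum principle gives $\omega(z)\le1-\frac2\pi\left|\arg\frac{1-z}{1+z}\right|$. Hence $\gamma(\theta_c)\le2/(\pi\sin\theta_c)$. For $k=0$ and every real root set allowed by Assumption 1,

$$\mathcal E_n(n)\ge(1-o(1))\,\frac{|\beta(e^{\imath\theta_c})|^2\sin\theta_c}{2\pi\log n}.$$

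At $\theta_c=\pi/6$, raising $m_n$ by one month requires multiplying $n$ by at least $e^{\pi/2}\approx4.8$.

**Remark 4.** Year-on-year growth contains the factor $1+L+\dots+L^{11}$, which vanishes at frequency $\pi/6$. If the spectrum of monthly growth is positive there, then $k=1$ at that cut-off, and $\mathcal E_n^*$ has order $(\log n)^{-3}$.

## 5 Conclusions

Under Assumptions 1 and 2, cross-sectional averaging can replace the best one-sided low-pass filter. The number of smooth components must grow like $\log n$, and falling short of $r_n^*$ by any fixed percentage loses the whole signal in the limit. Even with all components, convergence is only logarithmic in $n$.

These results are asymptotic, and $\log\log n$ is not negligible relative to $\log n$ at usual panel sizes. They concern population moments and contemporaneous weights, so they do not evaluate GLP's empirical indicator. Estimated moments, quarterly sampling of the target and roots approaching the unit circle are not covered.

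## Appendix A. Proofs

### A.1 Notation and known facts

Write $\Lambda=\frac12\log n$ and $P_-=I-P_+$. The letters $C,c$ denote positive nonrandom constants that may change from line to line. They do not depend on $n$, or on the parameters $s,\epsilon$ below. Inequalities between operators refer to quadratic forms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Define $B:\mathbb C^n\to\mathcal L^2$ by $Ba=\sum_ia_ib_i$. Then $\Gamma^x=B^*B+\Gamma^\xi$ and $\Gamma^\phi=B^*WB$. Put

$$\Pi=B(\Gamma^x)^{-1}B^*,\qquad A=B(\Gamma^\xi)^{-1}B^* .$$

The Woodbury identity gives $I-\Pi=(I+A)^{-1}$. Hence $0\le\Pi\le P_+$ and $\Pi\le A$. Under Assumption 1, $\langle Ag,g\rangle$ is within a factor $C_0$ of $\sum_{i\le n}|\langle g,b_i\rangle|^2$.

The functions $v_j=WBz_j$ are orthogonal, with $\|v_j\|^2=\mu_j$. Since $(\Gamma^x)^{-1}=\sum_jz_jz_j'$,

$$W\Pi W=\sum_jv_jv_j^*,\qquad \mathrm{Var}\,\tilde\phi_t(r)=\sum_{j\le r}|\langle W\beta,v_j\rangle|^2. \tag{A1}$$

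So the nonzero $\mu_j$ are the nonzero eigenvalues of $W\Pi W$. With $\mu_{n+1}=0$, equation (A1) and Bessel's inequality give

$$\mathcal E_n(n)=\langle(P_+-\Pi)W\beta,W\beta\rangle,\qquad 0\le\mathcal E_n(r)-\mathcal E_n(n)\le\mu_{r+1}\|\beta\|^2. \tag{A2}$$

Under Assumption 1, fix $\rho<1$ with $K\subset\{|z|<\rho\}$. The set $K$ has finitely many components, each of positive diameter. We use three standard facts about such sets (Ransford, 1995, Chapter 4; Saff and Totik, 1997, Section II.5).

**(F1)** (Equilibrium measure.) The function $\omega$ is positive in the open disc, and there $\omega(z)=\int G(z,\alpha)\,d\lambda(\alpha)$. Here $G(z,\alpha)=\log|(1-\bar\alpha z)/(z-\alpha)|$, and $\lambda$ is a finite positive measure on $\partial K$ without atoms. Consequently

$$\gamma(\theta)=\int\frac{1-|\alpha|^2}{|e^{\imath\theta}-\alpha|^2}\,d\lambda(\alpha).$$

**(F2)** (Beurling's estimate.) $1-\omega(z)\le C\,\mathrm{dist}(z,K)^{1/2}$.

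**(F3)** (Two-constants theorem.) If $g$ is analytic, $|g|\le1$ in the disc and $|g|\le m$ on $K$, then $|g|\le m^{\omega}$. This holds for vector functions, because $\log|g|$ is subharmonic.

Now let $g\in\mathcal H^2$ with $\|g\|\le1$. The outer function with boundary modulus $\max(1,|g|)$ has norm at most $\sqrt2$ and modulus at least one. Divide $g$ by it and apply (F3). The bound $|f(z)|\le\|f\|(1-|z|^2)^{-1/2}$, valid on $\mathcal H^2$, then gives

$$|g(z)|\le C\Big(\max_K|g|\Big)^{\omega(z)}\qquad\text{for }|z|\le\rho. \tag{A3}$$

### A.2 Three lemmas

The first two lemmas show that the noisy panel is nearly equivalent to observing a finite-dimensional state without noise. The third counts the smooth directions of that state.

**Lemma 1.** *Under Assumption 1c) there is $\delta_0>0$ with the following property. For each $s\ge2$ there is a finite Blaschke product $\Psi_s$, with zeros in $K$, such that:*

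*(a) $|\Psi_s(z)|\le s^Ce^{-s}$ whenever $\mathrm{dist}(z,K)\le\delta_0s^{-2}$;*

*(b) $\log|\Psi_s(z)|=-s\,\omega(z)+O(1)$ on $|z|=\rho$;*

*(c) $\Psi_s(e^{\imath\theta})=e^{\imath\psi_s(\theta)}$, where $\psi_s'=s\gamma+O(1)$ and each higher derivative of $\psi_s$ is $O(s)$, uniformly in $\theta$.*

*Proof.* Split $\lambda$ into parts carried by the arcs of $\partial K$. Move along each arc and place a point $\alpha_j$ whenever the accumulated mass of $s\lambda$ reaches a positive integer. Put

$$\Psi_s(z)=\prod_j\frac{z-\alpha_j}{1-\bar\alpha_jz}.$$

On each arc, the counting function of the points and the distribution function of $s\lambda$ differ by at most one. For continuous $F$, integration by parts therefore gives

$$\Big|\sum_jF(\alpha_j)-s\int F\,d\lambda\Big|\le C\{\sup|F|+\mathrm{TV}(F)\}, \tag{A4}$$

where the supremum and the total variation are taken along the arcs.

Taking $F=G(z,\cdot)$ with $|z|=\rho$ proves (b). Next,

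$$\psi_s'(\theta)=\sum_j\frac{1-|\alpha_j|^2}{|e^{\imath\theta}-\alpha_j|^2}.$$

This is a sum of $O(s)$ uniformly smooth terms, so (A4) and (F1) prove (c).

For (a), let $\delta=\delta_0s^{-2}$, with $\delta_0$ so small that the $2\delta$-neighbourhood of $K$ lies in $|z|<\rho$. Take $\mathrm{dist}(z,K)\le\delta$ and

$$F(\alpha)=\log\frac{|1-\bar\alpha z|}{\max(|z-\alpha|,\delta)}\le G(z,\alpha).$$

This is the mean of $G(\cdot,\alpha)$ over the circle of radius $\delta$ about $z$. By (F1) and (F2), $\int F\,d\lambda\ge1-C/s$. A smooth arc has length $O(v)$ inside any disc of radius $v$, so $\sup|F|+\mathrm{TV}(F)=O(\log s)$. Now (A4) yields $-\log|\Psi_s(z)|\ge s-C\log s$. ∎

Let $P_s$ be the orthogonal projection of $\mathcal L^2$ onto $\mathcal H^2\ominus\Psi_s\mathcal H^2$, and set $P_s=0$ for $s<2$. For $s\ge2$ we have $(P_+-P_s)g=\Psi_sP_+(\bar\Psi_sg)$.

**Lemma 2.** *There is a constant $C_1$ such that, with $s_\pm=\Lambda\pm C_1\log(\Lambda/\epsilon)$, the following hold for all large $n$, simultaneously for all $0<\epsilon\le1/2$.*

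*(a) Under Assumption 1, $\Pi\le P_{s_+}+\epsilon I$.*

*(b) Under Assumptions 1 and 2, almost surely, $\Pi\ge P_{s_-}-\epsilon I$.*

*Proof.* We use an elementary observation twice. If $0\le S\le I$, $P$ is an orthogonal projection and $\|S^{1/2}(I-P)\|\le\epsilon/3$, then

$$S\le P+\epsilon I. \tag{A5}$$

This follows by squaring $\|S^{1/2}g\|\le\|Pg\|+\epsilon\|g\|/3$.

(a) Let $g\in\Psi_s\mathcal H^2$. We have

$$\langle g,b_i\rangle=\frac1{2\pi\imath}\oint_{|z|=1}\frac{z^{d-1}p_i(1/z)'g(z)}{\prod_l(z-\alpha_{il})}\,dz .$$

The polynomials $z^{d-1}p_i(1/z)$ have bounded coefficients, because $\|p_i\|\le2^dC_0$. Shrink the contour to the boundary of the union of the discs of radius $\delta_0s^{-2}$ about the roots. There the denominator has modulus at least $(\delta_0s^{-2})^d$. Lemma 1(a) gives $|\langle g,b_i\rangle|\le s^Ce^{-s}\|g\|$, and hence

$$\langle\Pi g,g\rangle\le\langle Ag,g\rangle\le s^Ce^{2\Lambda-2s}\|g\|^2.$$

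For $s=s_+$ and $C_1$ large, this is at most $\epsilon^2\|g\|^2/9$. Since $\Pi P_-=0$, (A5) applies with $S=\Pi$ and $P=P_{s_+}$.

(b) *Step 1: from the panel to the population.* We use an exchangeability argument familiar from ridge regression (Mourtada and Rosasco, 2022). Let $M_n=\sum_{i\le n}b_ib_i^*$ and

$$X_n=\mathrm E\{\langle(I+M_n)^{-1}b_{n+1},b_{n+1}\rangle\mid b_1,\dots,b_n\}.$$

By the Cauchy–Schwarz inequality and Assumption 2, every $g\in\mathcal H^2$ satisfies

$$\int|g|^2d\nu\le X_n\langle(I+M_n)g,g\rangle\le CX_n\langle(I+A)g,g\rangle. \tag{A6}$$

Since $I+M_{n+1}\le(1+C_0^2)(I+M_n)$, exchangeability gives

$$\mathrm EX_n\le\frac{C}{n+1}\,\mathrm E\,\mathrm{tr}\{M_{n+1}(I+M_{n+1})^{-1}\}.$$

The $j$-th Taylor coefficient of $b_i$ is $O(\rho^j)$, uniformly in $i$. Computed in the monomial basis, the trace is therefore at most $q\sum_{j\ge0}\min(1,Cn\rho^{2j})=O(\log n)$.

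Markov's inequality gives $\Pr(X_n>\Lambda^3/n)\le C/\Lambda^2$, which is summable along $n=2^j$. The sequence $X_n$ is nonincreasing. By the Borel–Cantelli lemma, almost surely $X_n\le C\Lambda^3/n$ for all large $n$.

*Step 2: a uniform bound on $K$.* Let $g\in\mathcal H^2$ satisfy $\langle(I+A)g,g\rangle\le1$, and let $m=\max_K|g|=|g(z_0)|$. We claim that

$$m\le\Lambda^Ce^{-\Lambda}. \tag{A7}$$

We may assume $m\ge1/n$. By (A3) and (F2),

$$|g(z)|\le Cm\,n^{1-\omega(z)}\le Cm\qquad\text{for }|z-z_0|\le\Lambda^{-2}.$$

Cauchy's estimate then gives $|g|\ge m/2$ on a disc of radius $c\Lambda^{-2}$ about $z_0$. Assumption 2 and (A6) imply $m^2\Lambda^{-2\kappa}\le C\Lambda^3/n$, which proves (A7).

*Step 3: conclusion.* There is nothing to prove if $s_-<2$, so let $s=s_-\ge2$. For $g$ as in Step 2, $\|P_sg\|=\|P_-(g/\Psi_s)\|$. The negative Fourier coefficients of $g/\Psi_s$ can be computed on the circle $|z|=\rho$. By (A3), (A7) and Lemma 1(b),

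$$\|P_sg\|\le C\max_{|z|=\rho}|g/\Psi_s|\le C\max_{|z|=\rho}\big(\Lambda^Ce^{s-\Lambda}\big)^{\omega(z)}.$$

As $\omega\ge c$ on that circle, this is at most $\epsilon/3$ when $C_1$ is large.

The bound extends to every $g\in\mathcal L^2$ with $\langle(I+A)g,g\rangle\le1$, on replacing $g$ by $P_+g$. Thus $\|P_s(I+A)^{-1/2}\|\le\epsilon/3$, or equivalently $\|(I-\Pi)^{1/2}P_s\|\le\epsilon/3$. Apply (A5) with $S=I-\Pi$ and $P=I-P_s$. ∎

**Lemma 3.** *Let $\tau_1(s)\ge\tau_2(s)\ge\dots$ be the eigenvalues of $WP_sW$, and put $\bar\gamma=\frac q{2\pi}\int_{-\theta_c}^{\theta_c}\gamma\,d\theta$. For $s\ge2$, $0<\epsilon\le1/2$ and $\eta\in[\epsilon,1-\epsilon]$,*

$$\big|\#\{j:\tau_j(s)>\eta\}-s\bar\gamma\big|\le C\log(1/\epsilon)\log(s/\epsilon).$$

*Proof.* On each coordinate, $P_s$ has the kernel

$$\mathcal K(z,v)=\frac{1-\Psi_s(z)\overline{\Psi_s(v)}}{1-z\bar v},\qquad |z|=|v|=1.$$

Its diagonal is $\psi_s'$, and $|\mathcal K(z,v)|\le\min(Cs,2/|z-v|)$. By Lemma 1(c), $\sum_j\tau_j=s\bar\gamma+O(1)$.

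Let $H=(I-W)P_sW$. Since $H^*H=WP_sW-(WP_sW)^2$, the squared singular values of $H$ are the numbers $\tau_j(1-\tau_j)$. Integrating the squared kernel bound over $v$ in the pass band and $z$ in the stop band gives $\|H\|_{HS}^2\le C\log s$. Therefore

$$\Big|\#\{j:\tau_j>1/2\}-\sum_j\tau_j\Big|\le2\sum_j\tau_j(1-\tau_j)\le C\log s.$$

It remains to count the $\tau_j$ in $[\epsilon,1-\epsilon]$. Each of them gives a squared singular value of at least $\epsilon/2$.

Remove an arc of length $c\epsilon/s$ from each end of the pass band. The squared norm of $\mathcal K(\cdot,v)$ is $\mathcal K(v,v)\le Cs$, so these arcs contribute $O(\epsilon)$ to $\|H\|_{HS}^2$.

Split the rest of the pass band geometrically into $J\le C\log(s/\epsilon)$ arcs. Choose them so that, on an arc with midpoint $v_0$, the distance $|v-v_0|$ is at most half the distance from $v_0$ to the stop band. For $v$ in that arc and $z$ in the stop band,

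$$\frac1{1-z\bar v}=-v\sum_{l\ge0}\frac{(v-v_0)^l}{(z-v_0)^{l+1}}.$$

Keeping $m$ terms approximates this block of $H$ by an operator of rank at most $2qm$. The error in the kernel is at most $C2^{-m}/|z-v_0|$, so its squared Hilbert–Schmidt norm is $O(4^{-m})$.

Take $m=\lceil\log(1/\epsilon)\rceil$. Then $H$ is an operator of rank at most $2qmJ$ plus a remainder of squared Hilbert–Schmidt norm $O(J\epsilon)$. Hence at most $2qmJ+CJ$ of its squared singular values are $\epsilon/2$ or more. ∎

### A.3 Proof of Proposition 1

Suppose $\tilde\phi_t(r)\neq0$, and write its standardized version as $a'x_t$. Then $a$ is in the span of $z_1,\dots,z_r$ and $a'\Gamma^xa=1$. Put $g=Ba\in\mathcal H^2$ and $\epsilon=1-\mu_r$.

We have $\|g\|\le1$ and $\|Wg\|^2\ge\mu_r$, so $\|(I-W)g\|^2\le\epsilon$. Since $\tilde\phi_t(r)$ is a projection of $\phi_t$,

$$\{\mathrm{Var}\,\tilde\phi_t(r)\}^{1/2}=\langle g,W\beta\rangle\le|\langle g,\beta\rangle|+\epsilon^{1/2}\|\beta\|.$$

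Let $F$ be the outer function with modulus one on the pass band and $\epsilon^{1/2}$ on the stop band. Then $\|g/F\|^2\le2$.

Choose $\rho_1<1$ such that $\beta$ is analytic on $|z|\le1/\rho_1$. On $|z|=\rho_1$, the Poisson integral of the indicator of the stop band is at least some $c\in(0,1)$. On that circle, therefore, $|F|\le\epsilon^{c/2}$ and $|g|\le C\epsilon^{c/2}$. Finally,

$$|\langle g,\beta\rangle|=\Big|\frac1{2\pi}\int_{-\pi}^\pi\beta(e^{\imath\theta}/\rho_1)^*g(\rho_1e^{\imath\theta})\,d\theta\Big|\le C\epsilon^{c/2}.\qquad∎$$

### A.4 Proof of Proposition 2

Apply Lemma 2 with $\epsilon/2$ in place of $\epsilon$. By (A1) and the min-max principle,

$$\#\{j:\tau_j(s_-)>\eta+\epsilon/2\}\le N_n(\eta)\le\#\{j:\tau_j(s_+)>\eta-\epsilon/2\}.$$

We have $r_n^*=\Lambda\bar\gamma$, and both $|s_\pm-\Lambda|$ and $\log(s_+/\epsilon)$ are at most $C\log(\Lambda/\epsilon)$. Lemma 3, with $\epsilon/2$, gives the upper bound. It also gives the lower bound when $s_-\ge2$. If $s_-<2$, then $r_n^*\le C\log(\Lambda/\epsilon)$ and the lower bound is trivial. ∎

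### A.5 Proof of Proposition 3

*Strong convergence of $\Pi$.* Let $e_j(z)=z^je$, where $e\in\mathbb R^q$ is a unit vector and $j\ge0$. The quantity $\|(I-P_s)e_j\|^2$ is the sum of the squared moduli of the first $j+1$ Taylor coefficients of $\Psi_s$. By Lemma 1(b) and Cauchy's estimate, it is at most $C\rho^{-2j}e^{-cs}$.

Use Lemma 2(b) with $\epsilon=\Lambda^{-2}$, together with $(I-\Pi)^2\le I-\Pi$. For large $n$ this gives

$$\|e_j-\Pi e_j\|\le2/\Lambda,\qquad 0\le j\le\sqrt\Lambda. \tag{A8}$$

Hence $\Pi\to P_+$ strongly.

*The limit.* For each $j\ge0$ it follows that

$$\langle(W\Pi W)^jW\beta,W\beta\rangle\to\langle(WP_+W)^jW\beta,W\beta\rangle=\langle T^{j+1}\beta,\beta\rangle .$$

The spectral measure of $W\Pi W$ at $W\beta$ therefore converges weakly to $\mu\,d\sigma_\beta(\mu)$. By (A1), $\mathrm{Var}\,\tilde\phi_t(N_n(\eta))$ is the integral of $\mu1\{\mu>\eta\}$ against that spectral measure. Also $\mathrm{Var}\,\phi_t^\circ=\|T\beta\|^2=\int\mu^2d\sigma_\beta$.

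The stated limit follows if $\sigma_\beta$ has no atoms. This is the classical fact that $T$ has no eigenvalues. To verify it, let $w$ be the indicator of the pass band and suppose $Tf=\mu f$. Then $(w-\mu)f$ has only negative frequencies, and so does $(w-\mu)|f|^2$. Being real, the latter function is zero. Thus $f$ vanishes on an arc, and $f=0$.

*The limit is strictly between zero and one.* If $R(\eta)=1$, then $\sigma_\beta$ is carried by $[\eta,1]$. So $\beta=Tf$ for some $f\in\mathcal H^2$, and $Wf-\beta$ has only negative frequencies.

Write $\beta=p/p_0$, with $p_0$ scalar and both polynomials of degree at most $D$. The function

$$z^{-D}p_0Wf=z^{-D}p_0(Wf-\beta)+z^{-D}p$$

has no positive frequencies and vanishes on the stop band, so it is zero. Then $\beta=P_+Wf=0$, a contradiction. The same argument with $I-W$ and $I-T$ excludes $R(\eta)=0$.

*Constant $\beta$.* Normalize $|\beta|=1$ and put $\vartheta=\theta_c/\pi$. For $v>0$, the Kolmogorov–Szegő formula gives

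$$\langle(I+vT)^{-1}\beta,\beta\rangle=\exp\Big\{-\frac1{2\pi}\int_{-\pi}^\pi\log(1+vw)\,d\theta\Big\}=(1+v)^{-\vartheta}.$$

The $j$-th moment of $\sigma_\beta$ is thus $\vartheta(\vartheta+1)\cdots(\vartheta+j-1)/j!$. These are the moments of the $\mathrm{Beta}(\vartheta,1-\vartheta)$ law. Weighting by $\mu^2$ gives the result. ∎

### A.6 Proof of Proposition 4

(i) For each fixed $\eta\in(0,1)$, Proposition 2 gives $r\le N_n(\eta)$ for large $n$. Hence $\mu_r\to1$, and Proposition 1 applies.

(ii) In the same way, $\mu_{r+1}\to0$. Since $\Pi\to P_+$ strongly, (A2) gives $\mathcal E_n(r)\to0$.

(iii) We first show that many eigenvalues stay away from zero and one. Since $\Pi^2\le\Pi$,

$$\sum_j\mu_j(1-\mu_j)\ge\|\Pi W\|_{HS}^2-\|W\Pi W\|_{HS}^2=\tfrac12\|W\Pi-\Pi W\|_{HS}^2.$$

Because $P_-\Pi=0$, the last squared norm is at least $\sum_{0\le j\le\sqrt\Lambda}\|P_-W\Pi e_j\|^2$. Moreover,

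$$\|P_-We_j\|^2=\sum_{l>j}\frac{\sin^2(l\theta_c)}{\pi^2l^2}\ge\frac c{j+1}.$$

Together with (A8), this yields

$$\sum_j\mu_j(1-\mu_j)\ge c\log\Lambda. \tag{A9}$$

By Proposition 2, for every $0<\epsilon\le1/2$, at most $C\log^2(1/\epsilon)\log\Lambda$ indices satisfy $\min(\mu_j,1-\mu_j)>\epsilon$. Integrating over $0<\epsilon<\epsilon_0$ gives

$$\sum_j\min(\mu_j,1-\mu_j,\epsilon_0)\le C\epsilon_0\log^2(1/\epsilon_0)\log\Lambda.$$

Fix $\epsilon_0$ so small that this is less than half the bound in (A9). The eigenvalues in $(\epsilon_0,1-\epsilon_0)$ must supply the other half, so there are at least $c\log\Lambda$ of them.

For each of their indices $j$, monotonicity of $R_n$ gives

$$R_n(N_n(1-\epsilon_0))\le R_n(j)\le R_n(N_n(\epsilon_0)).$$

By Proposition 3, both bounds converge to numbers in $(0,1)$. ∎

### A.7 Proof of Proposition 5

We first replace $\Pi$ by $P_s$ in (A2). We have

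$$\langle(P_+-P_s)W\beta,W\beta\rangle=\sum_{j\ge0}|h_j|^2,\qquad h_j=\frac1{2\pi}\int_{-\theta_c}^{\theta_c}\beta(e^{\imath\theta})e^{-\imath\Phi_j(\theta)}d\theta,$$

where $\Phi_j(\theta)=\psi_s(\theta)+j\theta$. By Lemma 1(c), for large $s$, the function $1/\Phi_j'$ and each of its derivatives are $O(1/(s+j))$. Also $\Phi_j'(\pm\theta_c)=s\gamma(\theta_c)+j+O(1)$.

Integrate by parts $k+2$ times. The first $k$ boundary terms vanish, since $\beta$ has a zero of order $k$ at both endpoints. We obtain

$$h_j=\frac{a_+e^{-\imath j\theta_c}+a_-e^{\imath j\theta_c}}{2\pi\{s\gamma(\theta_c)+j\}^{k+1}}+O\big((s+j)^{-k-2}\big),$$

where the vectors $a_\pm$ do not depend on $j$ and have length $|\beta^{(k)}(e^{\imath\theta_c})|$.

Now square and sum over $j$. Since $e^{2\imath\theta_c}\ne1$, summation by parts shows that the products of the two endpoint terms contribute $O(s^{-2k-2})$. Hence

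$$\sum_{j\ge0}|h_j|^2=\frac{|\beta^{(k)}(e^{\imath\theta_c})|^2}{2\pi^2(2k+1)\{s\gamma(\theta_c)\}^{2k+1}}+O(s^{-2k-2}). \tag{A10}$$

Take $\epsilon=\Lambda^{-2k-2}$ in Lemma 2. Then $s_\pm=\Lambda+O(\log\Lambda)$ and $\epsilon=o(\mathcal E_n^*)$. Lemma 2(a), (A2) and (A10) prove (i). Lemma 2(b) gives the matching upper bound on $\mathcal E_n(n)$.

Finally, Proposition 2 gives $N_n(\epsilon)\le r_n^*+C(\log\log n)^2$. For $r$ at least this large, $\mu_{r+1}\le\epsilon$. By (A2), $\mathcal E_n(r)-\mathcal E_n(n)=o(\mathcal E_n^*)$ uniformly in such $r$, which proves (ii). ∎
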